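# A Convolution Theorem for Density Estimators from Sampled Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

A real stationary process $X$ is observed at the jumps of a point process with stochastic intensity $\lambda$. We compare a kernel-like density estimator built from the observations with the $\lambda$-weighted estimator built from the whole path. The sampling process may be self-exciting with arbitrary memory. It may depend on $X$ through a stationary environment and through a final thinning. We assume that $(X,\lambda)$ is stationary and ergodic and that the intensity before thinning satisfies a second moment bound. We also assume that $X$ has a local time and that $X_0$ has no atoms given the remote past and the environment. Then, at almost every point where the sampled values have positive density, the law of the first estimator is asymptotically that of the second convolved with a normal law. No mixing rate is needed, nor any relation between the bandwidth and the rate of the second estimator. Examples show that neither of the two conditions on $X$ can be omitted.

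*AMS 2020 subject classification.* Primary 62G07; Secondary 62M09, 60G55, 60F05.

*Keywords and Phrases:* Density estimation, Random sampling, Stochastic intensity, Local time, Long memory, Mutual information.

## 1. Introduction

Limit theorems for density estimators of a randomly sampled process are usually derived from mixing conditions, as in Masry (1983, 1988) and Wu (1997). Charlot and Rachdi (2008) and Brandes, Curato and Stelzer (2023) study when such conditions survive sampling. Under long memory the limit depends on the bandwidth and need not be normal. For Gaussian-subordinated and linear sequences, see Csörgő and Mielniczuk (1995), Ho (1996) and Wu and Mielniczuk (2002). Partial sums of long memory processes observed at renewal times are treated by Philippe, Robet and Viano (2021) and Ould Haye and Philippe (2026). These results rest on a mixing rate or on a model for the process.

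Prakasa Rao (1990) proposed a route that needs neither. Let $X$ be observed at the jump times $\tau_i$ of a point process $N$ with intensity $\lambda$. For a family $\{\delta_T\}$ of delta type, put $\alpha_T=\int\delta_T^2$ and

$$(1.1)\qquad \hat f_T(x)=\frac1T\sum_{\tau_i\le T}\delta_T(x-X_{\tau_i}),\qquad f_T^*(x)=\frac1T\int_0^T\delta_T(x-X_t)\lambda_t\,dt .$$

His Theorems 5.10 and 6.8 concern intensities that are non-random or independent of $X$. They transfer a normal limit from $\beta_T(f_T^*-Ef_T^*)$ to $\beta_T(\hat f_T-E\hat f_T)$, provided that

$$(1.2)\qquad \beta_T^2\alpha_T/T\to0 .$$

Condition (1.2) makes the sampling error negligible. It fails whenever $f_T^*$ has the rate $\sqrt T$ of Castellana and Leadbetter (1986). It also excludes the critical case, in which both errors contribute to the limit.

We remove (1.2). Let $f$ be the density of $X_0$, let $q(x)=f(x)E[\lambda_0\mid X_0=x]$, and let $\zeta$ be a standard normal variable independent of everything else. Suppose that $(X,\lambda)$ is stationary and ergodic and that conditions (A1)–(A4) below hold. Theorem 6.3 states that, for almost every $x$ with $q(x)>0$,

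$$(1.3)\qquad \sup_y\Big|P\big(\hat f_T(x)\le y\big)-P\big(f_T^*(x)+\sqrt{q(x)\alpha_T/T}\,\zeta\le y\big)\Big|\to0 .$$

Nothing is assumed about the rate or the limit law of $f_T^*$. The transfer of limit laws becomes an equivalence, and it includes the critical case and non-normal limits. For example, $X$ may be any process with a local time and a trivial remote past, and $N$ any independent point process with a stationary, ergodic, square integrable intensity. Theorem 6.2 is a version for non-stationary intensities. We know of no earlier result of this kind for general intensities.

For Poisson or Cox sampling one can condition on $(X,\lambda)$; compare the strong laws of Takahata (1991). In general, however, $f_T^*$ is a function of the same points that produce the martingale $\hat f_T-f_T^*$, and the two errors can cancel (Example 7.2). We show that $f_T^*$ can be computed accurately enough from the sampling process and a random summary of $X$ that carries $o(T)$ units of information. Such a summary cannot locate the visits of $X$ to the level $x$, so it says asymptotically nothing about the martingale.

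The tools come from elsewhere. Estimating an inner product from a random summary is familiar in communication complexity (Kremer, Nisan and Ron (1999)). Lemma 2.4 is a finite form of the entropy argument of Rokhlin and Sinai (1961). The computation with two copies of $X$ is the second moment method for mixtures (Ingster and Suslina (2003)). For the use of local time in density estimation, see Bosq and Davydov (1999).

## 2. Preliminaries

Throughout, $X=\{X_t,t\in\mathbb R\}$ is real and strictly stationary, its paths are left-continuous with right limits, and $X_0$ has a density $f$. Both $X$ and $N$ are adapted to a filtration $\{\mathcal F_t\}$, in which $N$ has intensity $\lambda$. We assume $N_0=0$ and $EN_t<\infty$, and we write $M_t=N_t-\int_0^t\lambda_s\,ds$. Limits are taken as $T\to\infty$, and $C$ denotes constants free of $T$.

A family is of delta type if $\sup_T\int|\delta_T|<\infty$, $\int\delta_T=1$, and $\delta_T\to0$ uniformly and in $L^1$ outside each neighbourhood of $0$. This forces $\alpha_T\to\infty$. We always assume:

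**(A1)** $\alpha_T/T\to0$ and $|\delta_T(y)|\le C\min(\alpha_T,|y|^{-1})$.

This covers $\delta_T(y)=h_T^{-1}K(y/h_T)$ whenever $K$ is integrable, $\int K=1$, $K(y)$ and $yK(y)$ are bounded, $yK(y)\to0$ as $|y|\to\infty$, $h_T\to0$ and $Th_T\to\infty$. Put

$$\delta_T^*=\delta_T^2/\alpha_T,\qquad g_t=\delta_T(x-X_t),\qquad w_t=\delta_T^*(x-X_t).$$

In statements made for almost every $x$, the exceptional set does not depend on the family $\{\delta_T\}$.

Let $\Theta=\{\Theta_t,t\in\mathbb R\}$ be a process, called the environment, such that $(X,\Theta)$ is stationary. It may be constant. Write $\sigma(\Theta)$ for the $\sigma$-field of its whole path, and put

$$\mathcal H_t=\sigma(\Theta)\vee\sigma(X_s,s\le t),\qquad \mathcal P=\bigcap_t\mathcal H_t .$$

The $\sigma$-field $\mathcal P$ is invariant under time shifts. The next two conditions are imposed only where stated.

**(A2)** Almost surely, the measure $B\mapsto\int_0^11_B(X_t)\,dt$ has a density $\ell(\cdot)$.

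**(A3)** Almost surely, the conditional law of $X_0$ given $\mathcal P$ has no atoms.

**Remarks 2.1.** Condition (A2) holds for diffusions with non-vanishing diffusion coefficient, and for absolutely continuous paths whose derivative is almost everywhere non-zero. It holds for Gaussian processes whose correlation $r$ satisfies $\int_0^1(1-r)^{-1/2}dt<\infty$. See Geman and Horowitz (1980).

Call $X$ *regular* if $\bigcap_t\sigma(X_s,s\le t)$ is trivial. Strongly mixing processes are regular, whatever the rate. So are causal functionals of Lévy noise, including long memory moving averages. Condition (A3) holds if $\Theta$ is constant and $X$ is regular. It also holds if $X_t=\Theta_t+\varepsilon_t$, where $\varepsilon$ is regular and independent of $\Theta$ and $\varepsilon_0$ has no atoms.

For an integrable variable $\xi\ge0$, let $f_\xi$ be the density of the measure $B\mapsto E[\xi;X_0\in B]$.

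**Lemma 2.1.** *(i) If $x$ is a Lebesgue point of $u\in L^1(\mathbb R)$, then $\delta_T^**u(x)\to u(x)$.*

*(ii) If $x$ is a Lebesgue point of $f_\xi$, then $E[\xi w_0]\to f_\xi(x)$ and $E[\xi|g_0|]=O(\log\alpha_T)$.*

**Proof.** The function $\omega(r)=r^{-1}\int_{|y|\le r}|u(x-y)-u(x)|\,dy$ is bounded and tends to $0$ with $r$. Since $\min(1,z^{-2})=\int_1^\infty2s^{-3}1\{|z|\le s\}\,ds$, condition (A1) gives

$$|\delta_T^**u(x)-u(x)|\le C\int_1^\infty s^{-2}\omega(s/\alpha_T)\,ds\to0 .$$

This proves (i) and the first part of (ii). Also $E[\xi;|X_0-x|\le r]\le Cr$ for all $r>0$. Hence

$$E[\xi|g_0|]\le E\xi+\int_1^{C\alpha_T}E[\xi;|X_0-x|\le C/z]\,dz=O(\log\alpha_T).\qquad\square$$

**Lemma 2.2.** *Under (A2), for almost every $x$,*

$$\lim_{A\to\infty}\limsup_TE\Big(\int_0^1w_t\,dt-A\Big)^+=0 .$$

**Proof.** Take $\ell$ jointly measurable, so that $E\ell(y)=f(y)$ almost everywhere. The integrable functions $e_A(y)=E(\ell(y)-A)^+$, $A=1,2,\dots$, decrease to $0$ almost everywhere. Since $\int_0^1w_t\,dt=\delta_T^**\ell(x)$, Jensen's inequality bounds the expectation by $\delta_T^**e_A(x)$. Apply Lemma 2.1(i) to each $e_A$. $\square$

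**Lemma 2.3.** *For $m=1,2,\dots$ let*

$$\chi_m=\sup_{y\in\mathbb Q}P\Big(\inf_{|s|\le1/m}|X_s-y|\le2/m\ \Big|\ \mathcal P\Big).$$

*Under (A3), $\lim_m\lim_TE[\chi_mw_0]=0$ for almost every $x$.*

**Proof.** The sequence $\chi_m$ decreases. For $\varepsilon>0$,

$$\chi_m\le\sup_{y\in\mathbb Q}P(|X_0-y|\le\varepsilon+2/m\mid\mathcal P)+P\Big(\sup_{|s|\le1/m}|X_s-X_0|>\varepsilon\ \Big|\ \mathcal P\Big).$$

A path has countably many jumps, so by stationarity $X$ is almost surely continuous at $0$. Let $m\to\infty$ and then $\varepsilon\to0$. By (A3), $\chi_m\downarrow0$ almost surely. Thus $f_{\chi_m}\downarrow0$ almost everywhere, and Lemma 2.1(ii) applies. $\square$

We write $H$ for entropy and $I$ for mutual information, with natural logarithms. Their standard properties are in Gray (2011).

**Lemma 2.4.** *Fix $m$ and let $n=\lceil mT\rceil$. Let $Y_0$ be an $\mathcal H_0$-measurable indicator, and let $Y_j$ be its shift by the time $j/m$. Let $\Phi_T$ be random elements with $I((X,\Theta);\Phi_T)=o(T)$, and put $\mathcal B_T=\mathcal P\vee\sigma(\Phi_T)$. Then*

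$$\frac1n\sum_{j=1}^nE\big|E[Y_j\mid\mathcal B_T]-E[Y_j\mid\mathcal P]\big|\to0 .$$

**Proof.** Put $d_k=H(Y_0\mid\mathcal P)-H(Y_0\mid\mathcal H_{-k/m})$. By reverse martingale convergence, $d_k\to0$. Let $J$ be a residue class modulo $k$ in $\{1,\dots,n\}$, and let $Y_J=(Y_j)_{j\in J}$. The chain rule and stationarity give

$$H(Y_J\mid\mathcal P)\ge\sum_{j\in J}H(Y_j\mid\mathcal H_{(j-k)/m})=\sum_{j\in J}\{H(Y_j\mid\mathcal P)-d_k\}.$$

Moreover $H(Y_J\mid\mathcal B_T)\le\sum_{j\in J}H(Y_j\mid\mathcal B_T)$, and

$$H(Y_J\mid\mathcal P)-H(Y_J\mid\mathcal B_T)=I(Y_J;\Phi_T\mid\mathcal P)\le I((X,\Theta);\Phi_T).$$

Summing over the $k$ classes yields

$$\frac1n\sum_{j=1}^n\{H(Y_j\mid\mathcal P)-H(Y_j\mid\mathcal B_T)\}\le d_k+\frac kn\,o(T).$$

By Pinsker's inequality, the $j$th term is at least $2E(E[Y_j\mid\mathcal B_T]-E[Y_j\mid\mathcal P])^2$. Let $T\to\infty$ and then $k\to\infty$. $\square$

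## 3. Two facts about point processes

We use the martingale property and the isometry for integrals of bounded predictable processes against a compensated, possibly marked, point process (Brémaud (1981)).

Let $a$ be a bounded real predictable process, and put $v_t=\int_0^ta_s^2\lambda_s\,ds$. For real $\theta$ and $A>0$, let $F_s=e^{i\theta a_s}-1$ and $\sigma=T\wedge\inf\{t:v_t\ge A\}$. Define

$$(3.1)\qquad \mathcal E_t=\exp\Big(i\theta\int_0^{t\wedge\sigma}a_s\,dN_s-\int_0^{t\wedge\sigma}F_s\lambda_s\,ds\Big).$$

**Lemma 3.1.** *We have $|\mathcal E_t|\le e^{\theta^2A/2}$ and $\mathcal E_t=1+\int_0^{t\wedge\sigma}\mathcal E_{s-}F_s\,dM_s$. In particular $E\mathcal E_T=1$. On the event $\{v_T<A\}$,*

$$\mathcal E_T=\exp\Big(i\theta\int_0^Ta_s\,dM_s+\frac{\theta^2v_T}2+r\Big),\qquad |r|\le\frac{|\theta|^3A}6\sup|a| .$$

**Proof.** The bound follows from $-\mathrm{Re}\,F_s\le\theta^2a_s^2/2$. Up to time $\sigma$, the process $\mathcal E$ is multiplied by $1+F_s$ at a jump of $N$, and it has derivative $-\mathcal E_sF_s\lambda_s$ between jumps. This is the integral equation. The last formula follows from $|e^{iz}-1-iz+z^2/2|\le|z|^3/6$. $\square$

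**Lemma 3.2.** *Let $\nu$ be a measurable process. For each $T$, let $\gamma_t$ be a measurable function of $(t,X,\Theta)$ such that*

$$0\le\gamma_t\le C\alpha_T,\qquad \sup_tE[\gamma_t(1+\nu_t^2)]=O(\log\alpha_T).$$

*Put $\kappa=\alpha_T^{-1/2}$. Conditionally on the original probability space, let $\Pi$ be a Poisson process on $[0,T]$ with intensity $\kappa\gamma_t$. Then*

$$(3.2)\qquad I((X,\Theta);\Pi)=o(T),\qquad E\Big(\frac1\kappa\int_0^T\nu_t\,d\Pi_t-\int_0^T\gamma_t\nu_t\,dt\Big)^2=o(T\alpha_T).$$

*The first bound also holds for a fixed finite number of such processes, drawn conditionally independently.*

**Proof.** The second moment equals $\kappa^{-1}\int_0^TE[\gamma_t\nu_t^2]\,dt=O(T\alpha_T^{1/2}\log\alpha_T)$.

The information is at most the mean relative entropy of the conditional law of $\Pi$ with respect to any fixed law. Take the Poisson law of constant rate $\kappa$. This gives the bound

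$$\kappa\int_0^TE[\gamma_t\log\gamma_t-\gamma_t+1]\,dt=O(T\alpha_T^{-1/2}\log^2\alpha_T)=o(T).$$

For several processes these relative entropies add. $\square$

## 4. Decomposition of the estimator

Let $a_t=g_t/\sqrt{T\alpha_T}$, so that $\sup|a|\le C\sqrt{\alpha_T/T}\to0$. For constants $b_T$ define

$$Z_T=\int_0^Ta_t\,dM_t,\qquad V_T=\frac1T\int_0^Tw_t\lambda_t\,dt,\qquad B_T=\frac1{\sqrt{T\alpha_T}}\int_0^T(g_t-b_T)\lambda_t\,dt .$$

Then $Z_T=\sqrt{T/\alpha_T}\,(\hat f_T(x)-f_T^*(x))$, $V_T=\int_0^Ta_t^2\lambda_t\,dt$, $EZ_T=0$ and $EZ_T^2=EV_T$. For $b_T=0$ we have $B_T=\sqrt{T/\alpha_T}\,f_T^*(x)$.

The constants $b_T$ allow us to treat also $\tilde f_T=T\hat f_T/N_T$ (with $0/0=0$), which uses only the observed values. If $EN_T=O(T)$ and $b_T=O(\log\alpha_T)$, then $b_TM_T=o_P(\sqrt{T\alpha_T})$, and so

$$(4.1)\qquad \frac{N_T}T\sqrt{T/\alpha_T}\,\big(\tilde f_T(x)-b_T\big)=B_T+Z_T+o_P(1).$$

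From now on $\mathcal E_T$ is the variable (3.1) for this choice of $a$.

**Proposition 4.1.** *Suppose that $\limsup EV_T<\infty$. Let $R_T$ be real random variables and $\mathcal C_T$ be $\sigma$-fields such that*

*(i) $R_T$ and $V_T$ differ from $\mathcal C_T$-measurable variables by $o_P(1)$;*

*(ii) $E|E[\mathcal E_T\mid\mathcal C_T]-1|\to0$ for all $\theta$ and $A$.*

*Then, for all real $s$ and $\theta$,*

$$(4.2)\qquad Ee^{isR_T+i\theta Z_T}-Ee^{isR_T-\theta^2V_T/2}\to0 .$$

**Proof.** On $\{V_T\ge A\}$ we have $|e^{-\theta^2V_T/2}\mathcal E_T|\le1$. Lemma 3.1 therefore gives

$$E|e^{i\theta Z_T}-e^{-\theta^2V_T/2}\mathcal E_T|\le2A^{-1}EV_T+o(1).$$

Let $W_T=e^{isR_T-\theta^2V_T/2}$. By (i), there are $\mathcal C_T$-measurable variables $\tilde W_T$ with $|\tilde W_T|\le1$ and $E|W_T-\tilde W_T|\to0$. Since $\mathcal E_T$ is bounded, (ii) gives

$$E[W_T(\mathcal E_T-1)]=E[\tilde W_T(\mathcal E_T-1)]+o(1)\to0 .$$

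Now let $A\to\infty$. $\square$

**Proposition 4.2.** *Suppose that $\limsup EV_T<\infty$, that (4.2) holds, and that $V_T$ converges in probability to a constant $v>0$. Then*

$$\sup_y|P(R_T+Z_T\le y)-P(R_T+\sqrt v\,\zeta\le y)|\to0 .$$

**Proof.** Let $\psi_T(\theta)$ be the difference of the two characteristic functions. By (4.2) it tends to $0$ pointwise. Also $|\psi_T(\theta)|\le|\theta|(E|Z_T|+\sqrt v)\le C|\theta|$. The second law has a density bounded by $(2\pi v)^{-1/2}$. For every $L>0$, Esseen's smoothing inequality (Petrov (1995), Chapter 5) therefore bounds the supremum by

$$C\int_{-L}^L|\psi_T(\theta)/\theta|\,d\theta+C/L .$$

Use dominated convergence and then let $L\to\infty$. $\square$

**Remarks 4.1.** If $N$ is a Poisson process with intensity $\lambda$ conditionally on $(X,\lambda)$, then (i) and (ii) hold for $R_T=B_T$ and $\mathcal C_T=\sigma(X,\lambda)$. For a renewal or Hawkes process this choice fails, because $\lambda$ typically determines $N$.

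## 5. $(X,\lambda)$ is stationary and ergodic

In this section $\lambda$ may depend on $X$ and on the past of $N$ in any way. Put $q=f_{\lambda_0}$.

**Theorem 5.1.** *Suppose that (A2) holds and that $(X,\lambda)$ is stationary and ergodic. Then, for almost every $x$, $V_T\to q(x)$ in $L^1$ and $Z_T\xrightarrow{\mathcal L}N(0,q(x))$.*

**Proof.** By (A2), the measure $B\mapsto n^{-1}\int_0^n1_B(X_t)\lambda_t\,dt$ has a jointly measurable density $q_n$. Let $k_\eta$ be the uniform density on $[-\eta,\eta]$. Since $q_n$ is an average of $n$ terms distributed as $q_1$,

$$E\|q_n-q\|_1\le E\|q_1-q_1*k_\eta\|_1+E\|(q_n-q)*k_\eta\|_1+\|q*k_\eta-q\|_1 .$$

By the ergodic theorem, $E|(q_n-q)*k_\eta(y)|\to0$ for each $y$. This quantity is at most $2q*k_\eta(y)$, so the middle term tends to $0$ as $n\to\infty$. The other two terms tend to $0$ with $\eta$. Hence $\varepsilon_n(y)=E|q_n(y)-q(y)|$ tends to $0$ in $L^1(\mathbb R)$, and $\liminf_n\varepsilon_n=0$ almost everywhere.

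Let $x$ be a Lebesgue point of $q$ and of every $\varepsilon_n$, with $\liminf_n\varepsilon_n(x)=0$. Then $EV_T\to q(x)$ by Lemma 2.1. Cutting $[0,T]$ into blocks of length $n$ gives

$$E|V_T-EV_T|\le\delta_T^**\varepsilon_n(x)+\frac{2n}TEV_T\to\varepsilon_n(x).$$

Thus $V_T\to q(x)$ in $L^1$. Finally, apply Proposition 4.1 with $R_T=0$ and $\mathcal C_T$ trivial. $\square$

**Corollary 5.2.** *Under the conditions of Theorem 5.1, the following hold for almost every $x$.*

*(i) If $\beta_T(f_T^*(x)-Ef_T^*(x))=O_P(1)$ and $\beta_T^2\alpha_T/T\to\infty$, then*

$$\sqrt{T/\alpha_T}\,(\hat f_T(x)-E\hat f_T(x))\xrightarrow{\mathcal L}N(0,q(x)).$$

*(ii) Let $\lambda$ be independent of $X$, with $0<E\lambda_0^2<\infty$. If $\int_k^T|\mathrm{Cov}(g_0,g_u)|\,du=o(\alpha_T)$ for some positive integer $k$, then*

$$\sqrt{T/\alpha_T}\,(\tilde f_T(x)-Eg_0)\xrightarrow{\mathcal L}N(0,f(x)/E\lambda_0).$$

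**Proof.** Part (i) is immediate. For (ii), take $b_T=Eg_0$. Then

$$EB_T^2\le2E\lambda_0^2\ \alpha_T^{-1}\int_0^T|\mathrm{Cov}(g_0,g_u)|\,du .$$

Put $R=\int_0^{k+1}\sqrt{w_t}\,dt$. By stationarity and Lemma 2.1,

$$\alpha_T^{-1}\int_0^k|\mathrm{Cov}(g_0,g_u)|\,du\le ER^2+o(1),\qquad ER=O(\alpha_T^{-1/2}\log\alpha_T).$$

Since $R^2\le(k+1)\int_0^{k+1}w_t\,dt$, Lemma 2.2 then gives $ER^2\to0$. Hence $B_T\to0$ in probability. Now use (4.1), $N_T/T\to E\lambda_0$ and $q=fE\lambda_0$. $\square$

Thus the classical normal limit holds under a covariance condition, with no mixing coefficient. It remains to treat the case in which $f_T^*$ is not negligible.

## 6. $N$ depends on $X$ through an environment and a thinning

**(A4)** There is a filtration $\{\mathcal G_t\}$ with $\sigma(\Theta)\subset\mathcal G_0$ such that:

(i) $\mathcal G_\infty$ and $X$ are conditionally independent given $\Theta$.

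(ii) $N(dt)=\mu(dt\times(0,\rho_t])$. Here $\mu$ is a $\mathcal G_t$-adapted point process with marks in $(0,1]$ and compensator $\nu_t\,dt\,du$, and $\rho_t\in[0,1]$ is a measurable function of $(t,X,\Theta)$.

(iii) $E[\nu_t^2\mid\Theta]\le\Gamma_t$ for all $t\ge0$, where $\Gamma_t=\Gamma(\Theta_{t+\cdot})\ge1$ and $E\Gamma_0<\infty$.

In words, candidate times arrive with an intensity $\nu$ that may depend in any way on their own past and on $\Theta$. A candidate at time $t$ is retained with probability $\rho_t$. In the filtration $\mathcal F_t=\sigma(X)\vee\mathcal G_t$, the process $N$ has intensity $\lambda_t=\rho_t\nu_t$.

Taking $\Theta$ constant and $\rho\equiv1$ covers every sampling process independent of $X$ with $\sup_tE\lambda_t^2<\infty$. If $(\Theta,\nu)$ is stationary, then (iii) reduces to $E\nu_0^2<\infty$.

**Proposition 6.1.** *Under (A2) and (A3), the following holds for almost every $x$. Let $I((X,\Theta);\Phi_T)=o(T)$. Conditionally on $(X,\Theta,\Phi_T)$, draw $X'$ from the law of $X$ given $\mathcal B_T=\mathcal P\vee\sigma(\Phi_T)$. Put $w_t'=\delta_T^*(x-X_t')$. Then*

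$$(6.1)\qquad O_T:=\frac1T\int_0^TE\sqrt{w_tw_t'}\,dt\to0 .$$

**Proof.** Let $x$ be a Lebesgue point of $f$ at which the conclusions of Lemmas 2.2 and 2.3 hold. Fix $m$, and let $n=\lceil mT\rceil$ and $I_j=((j-1)/m,j/m]$. Put

$$Y_j=1\Big\{\inf_{t\in I_j}|X_t-x|\le1/m\Big\},\qquad G_j=\int_{I_j}w_t\,dt,$$

and define $Y_j'$ from $X'$ in the same way. If $Y_j'=0$, then $w_t'\le Cm^2/\alpha_T$ on $I_j$, by (A1). Since $X'$ has the law of $X$, the Cauchy–Schwarz inequality gives

$$(6.2)\qquad O_T\le(Ew_0)^{1/2}\Big\{\Big(\frac1T\sum_{j=1}^nE[Y_j'G_j]\Big)^{1/2}+Cm\alpha_T^{-1/2}\Big\}.$$

Let $\hat\pi_j=E[Y_j\mid\mathcal B_T]$ and $\pi_j=E[Y_j\mid\mathcal P]$. By the construction of $X'$, we have $E[Y_j'G_j]=E[\hat\pi_jG_j]$. For every $A>0$,

$$\hat\pi_jG_j\le\pi_jG_j+A|\hat\pi_j-\pi_j|+(G_j-A)^+ .$$

For $t\in I_j$ we have $Y_j\le1\{\inf_{|s-t|\le1/m}|X_s-x|\le1/m\}$. Stationarity and the shift invariance of $\mathcal P$ then give $E[\pi_jw_t]\le E[\chi_mw_0]$. Lemma 2.4 disposes of the middle term. Therefore

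$$\limsup_T\frac1T\sum_{j=1}^nE[Y_j'G_j]\le\lim_TE[\chi_mw_0]+m\limsup_TE\Big(\int_0^1w_t\,dt-A\Big)^+ .$$

The last term vanishes as $A\to\infty$, by Lemma 2.2. So (6.2) gives

$$\limsup_TO_T^2\le f(x)\lim_TE[\chi_mw_0].$$

Let $m\to\infty$ and use Lemma 2.3. $\square$

**Theorem 6.2.** *Suppose that (A1)–(A4) hold. Then, for almost every $x$, all constants $b_T=O(\log\alpha_T)$ and all real $s$ and $\theta$,*

$$(6.3)\qquad Ee^{isB_T+i\theta Z_T}-Ee^{isB_T-\theta^2V_T/2}\to0 .$$

**Proof.** Let $x$ be a Lebesgue point of $f_{\Gamma_0}$ at which Proposition 6.1 holds. By (A4), $E[\nu_t^2\mid X,\Theta]\le\Gamma_t$. Hence $EV_T\le E[\Gamma_0w_0]=O(1)$. We verify the two conditions of Proposition 4.1 with $R_T=B_T$.

*Step 1: a summary of $X$.* By Lemma 2.1(ii), each of the three functions

$$(g_t-b_T)^+\rho_t,\qquad(g_t-b_T)^-\rho_t,\qquad w_t\rho_t$$

satisfies the hypotheses of Lemma 3.2. Let $\Phi_T=(\Pi^+,\Pi^-,\Pi^0)$ be the corresponding Poisson processes, so that $I((X,\Theta);\Phi_T)=o(T)$. Put

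$$\mathcal B_T=\mathcal P\vee\sigma(\Phi_T),\qquad\mathcal C_T=\mathcal B_T\vee\mathcal G_\infty .$$

By (3.2) and $\alpha_T/T\to0$,

$$B_T=\frac1{\kappa\sqrt{T\alpha_T}}\int_0^T\nu_t\,d(\Pi^+_t-\Pi^-_t)+o_P(1),\qquad V_T=\frac1{\kappa T}\int_0^T\nu_t\,d\Pi^0_t+o_P(1).$$

Both integrals are $\mathcal C_T$-measurable. This is condition (i).

*Step 2: a second copy.* Using fresh randomness, draw $X'$ as in Proposition 6.1. Put $\mathcal A=\sigma(X,\Theta,\Phi_T,X')$. The elements $\Phi_T$ and $X'$ were drawn by rules that do not use $\mathcal G_\infty$ beyond $\Theta$. So, by (A4)(i), $\mathcal A$ and $\mathcal G_\infty$ are conditionally independent given $\Theta$. Since $\sigma(\Theta)\subset\mathcal B_T\subset\mathcal A$ and $\sigma(\Theta)\subset\mathcal G_0$, this has three consequences:

- (a) given $\mathcal C_T$, the paths $X$ and $X'$ are independent and identically distributed;
- (b) $\mu$ has compensator $\nu_t\,dt\,du$ in the filtration $\mathcal A\vee\mathcal G_t$;
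- (c) $E[\nu_t^2\mid\mathcal A]\le\Gamma_t$.

Define $\rho'$, $a'$, $F'$, $\sigma'$ and $\mathcal E'$ by replacing $X$ with $X'$, keeping $\Theta$, $\mu$ and $\nu$. By (a) and $E\mathcal E_T=1$,

$$(6.4)\qquad E\big|E[\mathcal E_T\mid\mathcal C_T]-1\big|^2=E[\mathcal E_T\overline{\mathcal E_T'}]-1 .$$

*Step 3: the second moment.* By Lemma 3.1,

$$\mathcal E_T=1+\int_0^{\sigma}\!\int_0^1\mathcal E_{t-}F_t1\{u\le\rho_t\}\,\big(\mu(dt,du)-\nu_t\,dt\,du\big),$$

and likewise for $\mathcal E_T'$. By (b) and the isometry, the right side of (6.4) equals

$$E\int_0^{\sigma\wedge\sigma'}\mathcal E_{t-}\overline{\mathcal E_{t-}'}\,F_t\overline{F_t'}\,(\rho_t\wedge\rho_t')\,\nu_t\,dt .$$

We have $|F_tF_t'|\le\theta^2\sqrt{w_tw_t'}/T$. So the modulus of this expression is at most

$$\frac{\theta^2e^{\theta^2A}}T\int_0^TE\big[\sqrt{w_tw_t'}\,\nu_t\big]dt\le\theta^2e^{\theta^2A}\,O_T^{1/2}\Big(\frac1T\int_0^TE\big[\sqrt{w_tw_t'}\,\nu_t^2\big]dt\Big)^{1/2}.$$

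The pairs $(X',\Theta)$ and $(X,\Theta)$ have the same law, and $\sqrt{w_tw_t'}\le(w_t+w_t')/2$. By (c), the last factor is therefore at most $(E[\Gamma_0w_0])^{1/2}=O(1)$. Proposition 6.1 gives $O_T\to0$. This is condition (ii). $\square$

**Theorem 6.3.** *Suppose that (A1)–(A4) hold and that $(X,\lambda)$ is stationary and ergodic. Then, for almost every $x$ with $q(x)>0$ and all constants $b_T=O(\log\alpha_T)$,*

$$(6.5)\qquad \sup_y\big|P(B_T+Z_T\le y)-P(B_T+\sqrt{q(x)}\,\zeta\le y)\big|\to0 .$$

*In particular, (1.3) holds.*

**Proof.** Combine Theorems 5.1 and 6.2 with Proposition 4.2. For (1.3), take $b_T=0$. $\square$

Write

$$\Delta_T=\sqrt{T/\alpha_T}\,(\hat f_T(x)-E\hat f_T(x)),\qquad\Delta_T^*=\sqrt{T/\alpha_T}\,(f_T^*(x)-Ef_T^*(x)).$$

**Corollary 6.4.** *Under the conditions of Theorem 6.3, the following hold for almost every $x$ with $q(x)>0$.*

*(i) Let $\beta_T>0$ and $\beta_T^2\alpha_T/T\to c\in[0,\infty)$. Then $\beta_T(\hat f_T(x)-E\hat f_T(x))$ has a limit law if and only if $\beta_T(f_T^*(x)-Ef_T^*(x))$ has one. If the latter is $Q$, the former is $Q*N(0,c\,q(x))$.*

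*(ii) $\Delta_T\xrightarrow{\mathcal L}N(0,v)$ if and only if $v\ge q(x)$ and $\Delta_T^*\xrightarrow{\mathcal L}N(0,v-q(x))$.*

*(iii) For every $z>0$,*

$$\limsup_T\ \sup_yP\big(|\hat f_T(x)-y|\le z\sqrt{q(x)\alpha_T/T}\big)\le P(|\zeta|\le z).$$

**Proof.** We have $\Delta_T=\Delta_T^*+Z_T$. Theorems 5.1 and 6.2 give

$$Ee^{i\theta\Delta_T}-e^{-\theta^2q(x)/2}Ee^{i\theta\Delta_T^*}\to0 .$$

The Gaussian factor never vanishes. Lévy's continuity theorem therefore gives (ii), and also (i) when $c>0$. When $c=0$, part (i) follows from $Z_T=O_P(1)$. Part (iii) follows from (1.3), because among intervals of a given length the centred one has the largest standard normal probability. $\square$

**Remarks 6.1.** The case $c=0$ of (i), with $Q$ normal, is the conclusion of Prakasa Rao (1990), and it does not need (A2)–(A4). Corollary 5.2(i) covers $c=\infty$. Part (iii) says that no design covered by Theorem 6.3, however evenly it spaces its points, concentrates $\hat f_T$ better than the classical normal limit.

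## 7. Examples

We first obtain an explicit limit under long memory, valid for every family satisfying (A1). Let $\phi$ be the standard normal density.

**Proposition 7.1.** *Let $X$ be a regular, continuous, stationary Gaussian process with $X_0\sim N(0,1)$. Suppose its correlation satisfies $\int_0^1(1-r)^{-1/2}dt<\infty$ and $r(t)\sim t^{-D}$ as $t\to\infty$, where $0<D<1$. Let (A4) hold with $\Theta$ constant, $\rho\equiv1$, and $\nu$ stationary and ergodic with mean $\bar\nu>0$. Then, for almost every $x$,*

$$\frac{\tilde f_T(x)-Eg_0}{s_T}\xrightarrow{\mathcal L}N(0,1),\qquad s_T^2=\frac{2x^2\phi(x)^2}{(1-D)(2-D)}\,T^{-D}+\frac{\phi(x)\alpha_T}{\bar\nu T}.$$

**Proof.** Conditions (A2) and (A3) hold by Remarks 2.1. A regular process is mixing in the ergodic-theoretic sense, so $(X,\nu)$ is ergodic.

Expand in Hermite polynomials:

$$g_t-Eg_0=c_1X_t+R_t,\qquad R_t=\sum_{k\ge2}c_k\mathrm{He}_k(X_t)/k! .$$

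Here $c_1\to x\phi(x)$, and $|c_k|\le C\sup|\phi^{(k)}|\le C\int|z|^ke^{-z^2/2}dz$. Stirling's formula gives $c_k^2/k!\le Ck^{-1/2}$. Hence $|E[R_0R_t]|\le Cr(t)^2(1-|r(t)|)^{-1/2}$, and

$$E\Big(\frac1T\int_0^TR_t\nu_t\,dt\Big)^2\le\frac{2E\nu_0^2}T\int_0^T|E[R_0R_t]|\,dt=o(T^{-D}).$$

Given $\nu$, the variable $T^{D/2-1}\int_0^TX_t\nu_t\,dt$ is centred normal with variance

$$\int_0^1\!\int_0^1T^Dr(T(u-v))\,\nu_{Tu}\nu_{Tv}\,du\,dv .$$

The strip $|u-v|\le\varepsilon$ contributes at most $C\varepsilon^{1-D}$ in $L^1$. Off the strip, the kernel converges uniformly to $|u-v|^{-D}$. By the ergodic theorem, $\nu_{Tu}\,du$ converges weakly to $\bar\nu\,du$ almost surely. So the variance tends in probability to $2\bar\nu^2/((1-D)(2-D))$.

With $b_T=Eg_0$, it follows that

$$T^{D/2}\sqrt{\alpha_T/T}\,B_T\xrightarrow{\mathcal L}N\Big(0,\frac{2\bar\nu^2x^2\phi(x)^2}{(1-D)(2-D)}\Big).$$

For $x\ne0$, conclude from (6.5) with $q=\bar\nu\phi$, from (4.1), and from $N_T/T\to\bar\nu$. $\square$

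In the next two examples, $\delta_T=h^{-1}1_{[-h/2,h/2]}$ with $h=T^{-1/5}$, and $x\in(0,1)$.

**Example 7.2 (condition (A3) cannot be omitted).** We build a sampling process that corrects its own past errors, in the spirit of Isham and Westcott (1979).

Let $\Pi$ be a unit Poisson process on $\mathbb R\times(0,2)$. Put $L_1=4$ and $L_{k+1}=L_k^8$. Let $\varphi_k$ be the uniform density on $\bigcup_{j=1}^{L_k^9}[j,j+L_k^{-3}]$, so that $\int\varphi_k^2=L_k^{-6}$. Starting from $\lambda^0\equiv1$, define recursively

$$M^{k-1}(ds)=\Pi(ds\times(0,\lambda_s^{k-1}])-\lambda_s^{k-1}ds,$$

$$\xi_k(t)=-\int\varphi_k(t-s)\,M^{k-1}(ds),\qquad\lambda^k=\lambda^{k-1}+\bar\xi_k,$$

where $\bar\xi_k$ is $\xi_k$ truncated to $[-1/L_k,1/L_k]$. The limit $\lambda^\infty$ is predictable and takes values in $[1/2,3/2]$. It is stationary and mixing, being a factor of $\Pi$. Let $N^\infty(ds)=\Pi(ds\times(0,\lambda_s^\infty])$, with compensated measure $M^\infty$.

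Let $U$ be uniform on $[0,1]$. Let $\Theta$ be either (a) identically $1$, or (b) a stationary irreducible Markov chain on $\{1,2\}$ in continuous time. Take $U$, $\Theta$ and $\Pi$ independent. Put $Q_t=\int_0^t\Theta_s\,ds$, let $X_t\in(0,1]$ equal $U+Q_t$ modulo $1$, and let $N_t=N^\infty((0,Q_t])$. Then (A2) holds, and (A4) holds with $\rho\equiv1$ and $\nu_t=\Theta_t\lambda^\infty_{Q_t}\le3$.

Take $L=L_k$ and $T=L^{10}$, so that $h=L^{-2}$ and $\sqrt{Th}=L^4$. Condition on $(U,\Theta)$. For large $k$ we have $Th\hat f_T(x)=N^\infty(S)$, where $S=[0,Q_T]\cap(\mathbb Z+J)$ and $J$ is an interval of length $h$. Thus $|S|=hQ_T+O(h)=O(L^8)$. Write

$$N^\infty(S)=(M^\infty-M^{k-1})(S)+\Big\{M^{k-1}(S)+\int_S\xi_k\Big\}+\int_S(\bar\xi_k-\xi_k)+\int_S(\lambda^\infty-\lambda^k)+\int_S\lambda^{k-1}.$$

The five terms satisfy the following bounds, uniformly in $(U,\Theta)$.

1. The first has second moment at most $2|S|/L=O(L^7)$.
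2. By the isometry and Jensen's inequality, the second has second moment at most $2\int|S\triangle(S-u)|\varphi_k(u)\,du=O(L^9h+TL^{-3})=O(L^7)$.
3. Since $|\bar\xi_k-\xi_k|\le L\xi_k^2$ and $E\xi_k^2\le2L^{-6}$, the third has mean absolute value $O(L^3)$.
4. The fourth is at most $2|S|/L_{k+1}=O(1)$ in absolute value.
5. The process $\lambda^{k-1}$ is bounded and has dependence range $O(L^{9/8})$. So the fifth has mean $|S|E\lambda_0^{k-1}$ and variance $O(|S|hL^{9/8})=o(L^8)$.

Also $\mathrm{Var}\,Q_T=O(T)$, so $|S|$ has standard deviation $O(L^3)$. Altogether $E|N^\infty(S)-EN^\infty(S)|=o(L^4)$. That is, $\Delta_T\to0$ in $L^1$ along $T=L_k^{10}$.

On the other hand, $V_T=(Th)^{-1}\int_S\lambda^\infty\ge1/2-o(1)$. Take $s=\theta\ne0$ and $b_T=0$ in (6.3). Along this sequence the first expectation has modulus tending to $1$, while the second has modulus at most $e^{-\theta^2/4}+o(1)$. Hence (6.3) fails at every $x\in(0,1)$.

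In case (a), $N$ is independent of $X$ and $(X,\lambda)$ is stationary and ergodic. For almost every $x$, Theorem 5.1 shows that $Z_T$ and $\Delta_T^*$ both have non-degenerate normal limits along the sequence, although their sum tends to $0$. So (1.3) fails too.

In case (b), the Markov process $(X,\Theta)$ satisfies Doeblin's condition, so $X$ is regular. Moreover $X_0$ is independent of $\Theta$. Thus the remote past and the environment must be taken jointly in (A3).

**Example 7.3 (condition (A2) cannot be omitted).** Take a stationary renewal process with spacings uniform on $(0,1)$. On its successive intervals, let $X$ take independent values uniform on $(0,1)$. This regenerative process is regular, so (A3) holds with $\Theta$ constant. Let $N$ be an independent stationary renewal process whose gaps are $1$ plus a standard exponential variable. Then (A4) holds, $(X,\lambda)$ is ergodic, $\lambda\le1$ and $q(x)=1/2$.

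Each interval of constancy contains at most one observation. Given $N$, the count $Th\hat f_T(x)$ is therefore binomial with parameters $N_T$ and $h$. Since $N_T=T/2+O_P(\sqrt T)$, we get $\Delta_T\xrightarrow{\mathcal L}N(0,1/2)$.

Let $\Lambda_j\le1$ be the integral of $\lambda$ over the part of the $j$th interval that lies in $[0,T]$. Then $Thf_T^*(x)=\sum_j\Lambda_j\eta_j$, where the $\eta_j$ are independent Bernoulli($h$) variables, independent of the $\Lambda_j$. We have $\sum_j\Lambda_j=T/2+O_P(\sqrt T)$. By the ergodic theorem, $T^{-1}\sum_j\Lambda_j^2$ tends to a constant $v>0$. Lindeberg's theorem gives $\Delta_T^*\xrightarrow{\mathcal L}N(0,v)$. Formula (1.3) would give $\Delta_T$ the limit $N(0,1/2+v)$, so it fails.

## 8. Remarks

**Remarks 8.1.** The limit laws are centred at expectations. In the stationary case $E\hat f_T=\delta_T*q$, so the bias is handled as for independent data. If $\lambda$ is independent of $X$, then $q$ is proportional to $f$. Otherwise the estimator aims at the tilted density $q$, in agreement with Proposition 8.2 of Prakasa Rao (1990).

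**Remarks 8.2.** The results hold at almost every point and carry no rate of convergence. The examples show that (A2) and (A3) cannot be deleted, but not that they are necessary for each individual process. Condition (A4) does not cover designs that react to the values already observed, or observations that disturb $X$. For those we have only the results of Section 5.
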